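# A SHORT PROOF OF THE POINTWISE AND ERGODIC COMPLEXITY BOUNDS FOR THE HYBRID PROXIMAL EXTRAGRADIENT METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monteiro and Svaiter established pointwise and ergodic complexity bounds for the hybrid proximal extragradient (HPE) method, applied with relative error tolerance $\sigma<1$ to a maximal monotone operator on $\mathbb R^n$ that has a zero. We give a short, self-contained proof of these bounds, with the same hypotheses and constants. The key point is that the nonnegative term usually dropped from the Fejér inequality controls the ergodic $\varepsilon$-residual. Once this term is kept, a single inequality, evaluated only at solutions, yields the pointwise bounds, the convergence statement, and the ergodic bounds. For constant stepsizes and fixed $\sigma$, the argument also improves a factor $1+\mathcal O(1/\sqrt k)$ in the bound on the ergodic $\varepsilon$-residual to $1+\mathcal O(1/k)$. An example in the plane shows that the leading constant 2 in the two ergodic bounds cannot be reduced.

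**Key words.** extragradient, maximal monotone operator, complexity, ergodic mean, Fejér monotonicity, Korpelevich method

**AMS subject classifications.** 90C60, 90C33, 47H05, 65K10

## 1. Introduction.

Many problems in convex optimization, game theory, and variational analysis amount to finding a zero of a maximal monotone operator $T$. The proximal point method [10] does this by iterating resolvents of $T$. The hybrid proximal extragradient (HPE) method of Solodov and Svaiter [11] allows each resolvent to be computed with a relative error, which is then corrected by an extragradient step.

Monteiro and Svaiter [9] measured the quality of a point $y$ by a residual pair $(v,\varepsilon)$ such that $v\in T^\varepsilon(y)$, where $T^\varepsilon$ is the $\varepsilon$-enlargement of $T$. Their main result has a pointwise part [9, Theorem 4.4] and an ergodic part [9, Lemma 4.5 and Theorem 4.7]. It assumes that $T$ has a zero and that the relative error tolerance $\sigma$ is less than one. The ergodic part states that the stepsize-weighted mean $\bar y_k$ of the iterates has a computable residual pair satisfying

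$$\|\bar v_k\|\le \frac{2d_0}{\Lambda_k},\qquad \bar\varepsilon_k\le\frac{2\theta_kd_0^2}{\Lambda_k}.$$

Here $d_0$ is the initial distance to the solution set, $\Lambda_k$ is the sum of the stepsizes, and $\theta_k\ge1$ is an explicit factor defined in (12).

In this paper we give a shorter proof of both parts. Most of the work in [9] goes into the bound on $\bar\varepsilon_k$. A distance identity is first telescoped at a solution $x^*$, which gives Fejér monotonicity. It is then telescoped again at $\bar y_k$, which gives a closed formula for $\bar\varepsilon_k$ [9, Proposition 4.6]. That formula is estimated by introducing a second ergodic sequence and maximizing a quadratic over an interval.

We show that the first telescoping is enough. The term discarded in it is a multiple of $g_i=\varepsilon_i+\langle y_i-x^*,v_i\rangle\ge0$, and the weighted mean of the numbers $g_i$ is exactly

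$$\bar\varepsilon_k+\langle \bar y_k-x^*,\bar v_k\rangle .$$

Keeping this term therefore bounds $\bar\varepsilon_k$ through one application of the Cauchy–Schwarz inequality. The second telescoping, the closed formula, the second ergodic sequence, and the maximization are all unnecessary. The same averaging identity gives the inclusion $\bar v_k\in T^{\bar\varepsilon_k}(\bar y_k)$, so the proof needs nothing about enlargements beyond their definition.

The closest earlier arguments are the following. Gonçalves, Melo, and Monteiro [5, Theorem 3.4] have a short ergodic proof for a more general, non-Euclidean framework. They too telescope at both $x^*$ and $\bar y_k$, and they do not recover the constant of [9]: for the exact Euclidean method their bound has $9/2$ in place of $2$. Lu and Yang [8] give a four-line ergodic proof for proximal-type methods. It concerns the saddle gap at a fixed comparison point rather than the residual $\bar\varepsilon_k$.

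The ingredients of our proof are known. The Fejér inequality is due to Solodov and Svaiter [11], and a version involving the quantities $g_i$ is used for pointwise estimates in [1, Appendix A]. The averaging identity is the computation behind the transportation formula of Burachik, Sagastizábal, and Svaiter [3]. Our pointwise argument and our estimate of $\|\bar y_k-x^*\|$ are condensed forms of arguments in [9]. The contribution is the way these ingredients are combined to bound $\bar\varepsilon_k$, which we have not seen elsewhere.

Section 2 recalls the $\varepsilon$-enlargement and proves the averaging identity. Section 3 states the HPE method and proves the main result as Theorems 3.2 and 3.3. The remaining material is not needed for that proof. Subsection 3.1 refines the ergodic estimate and shows that its leading constant is optimal, section 4 recovers the bounds of [9] for Korpelevich's method, and section 5 contains final remarks.

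**Notation.** The inner product and norm of $\mathbb R^n$ are written $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. The graph of $T:\mathbb R^n\rightrightarrows\mathbb R^n$ is $\mathrm{Gr}(T)$. For a closed convex set $X$, the projection onto $X$ is $P_X$ and the normal cone operator is $N_X$.

## 2. The ε-enlargement.

Let $T:\mathbb R^n\rightrightarrows\mathbb R^n$ be maximal monotone. This means that

$$v\in T(y)\iff \langle y-z,v-w\rangle\ge0\quad\forall (z,w)\in \mathrm{Gr}(T). \tag{1}$$

In particular, $T^{-1}(0)$ is closed. The $\varepsilon$-enlargement of $T$, introduced in [2], is defined by relaxing (1):

$$v\in T^\varepsilon(y)\iff \varepsilon+\langle y-z,v-w\rangle\ge0\quad\forall (z,w)\in \mathrm{Gr}(T). \tag{2}$$

The next lemma describes how the expression in (2) behaves under averaging. Its second assertion is the transportation formula of [3].

LEMMA 2.1. *Let $y_i,v_i\in\mathbb R^n$ and $\varepsilon_i,\alpha_i\ge0$, $i=1,\dots,k$, with $\sum_i\alpha_i=1$. Put*

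$$\bar y=\sum_i\alpha_iy_i,\qquad \bar v=\sum_i\alpha_iv_i,\qquad \bar\varepsilon=\sum_i\alpha_i\big(\varepsilon_i+\langle y_i-\bar y,v_i-\bar v\rangle\big). \tag{3}$$

*Then, for all $z,w\in\mathbb R^n$,*

$$\sum_i\alpha_i\big(\varepsilon_i+\langle y_i-z,v_i-w\rangle\big)=\bar\varepsilon+\langle\bar y-z,\bar v-w\rangle. \tag{4}$$

*If $v_i\in T^{\varepsilon_i}(y_i)$ for every $i$, then $\bar\varepsilon\ge0$ and $\bar v\in T^{\bar\varepsilon}(\bar y)$.*

*Proof.* Write $y_i-z=(y_i-\bar y)+(\bar y-z)$ and $v_i-w=(v_i-\bar v)+(\bar v-w)$. The cross terms average to zero, which gives (4). If $v_i\in T^{\varepsilon_i}(y_i)$ for every $i$, then both sides of (4) are nonnegative on $\mathrm{Gr}(T)$, that is, $\bar v\in T^{\bar\varepsilon}(\bar y)$. If $\bar\varepsilon$ were negative, (1) would put $(\bar y,\bar v)$ in $\mathrm{Gr}(T)$. Taking $(z,w)=(\bar y,\bar v)$ would then give $\bar\varepsilon\ge0$, a contradiction. ∎

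## 3. The hybrid proximal extragradient method.

In this section $T$ is maximal monotone and $T^{-1}(0)\ne\emptyset$. We consider an arbitrary run of the following method.

**HPE method:**

0) Choose $x_0\in\mathbb R^n$ and $\sigma\in[0,1)$, and put $k=1$.

1) Obtain $\lambda_k>0$, $\varepsilon_k\ge0$, and $y_k,v_k\in\mathbb R^n$ with

$$v_k\in T^{\varepsilon_k}(y_k),\qquad \|\lambda_kv_k+y_k-x_{k-1}\|^2+2\lambda_k\varepsilon_k\le\sigma^2\|y_k-x_{k-1}\|^2. \tag{5}$$

2) Put $x_k=x_{k-1}-\lambda_kv_k$, increase $k$ by one, and return to step 1.

**end**

The formulation in [9] has a tolerance $\sigma_k\le\sigma$ at iteration $k$, so each of its runs satisfies (5). We write $d_0$ for the distance from $x_0$ to $T^{-1}(0)$, and we set $s_i:=\|y_i-x_{i-1}\|$. By step 2, the inequality in (5) reads

$$\|y_i-x_i\|^2+2\lambda_i\varepsilon_i\le\sigma^2s_i^2. \tag{6}$$

Since $\lambda_iv_i=(x_{i-1}-y_i)+(y_i-x_i)$, it follows that

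$$\|y_i-x_i\|\le\sigma s_i,\qquad \|v_i\|\le\frac{(1+\sigma)s_i}{\lambda_i},\qquad \varepsilon_i\le\frac{\sigma^2s_i^2}{2\lambda_i}. \tag{7}$$

The whole analysis rests on the following form of the Fejér inequality.

LEMMA 3.1. *Let $x^*\in T^{-1}(0)$ and $g_i:=\varepsilon_i+\langle y_i-x^*,v_i\rangle$. Then $g_i\ge0$, the sequence $\{\|x_k-x^*\|\}$ is nonincreasing, and, for every $k$,*

$$(1-\sigma^2)\sum_{i=1}^ks_i^2+2\sum_{i=1}^k\lambda_ig_i\le\|x_0-x^*\|^2-\|x_k-x^*\|^2. \tag{8}$$

*Proof.* Taking $(z,w)=(x^*,0)$ in (2) gives $g_i\ge0$. Expanding both squares around $y_i$ and then using (6), we get

$$\begin{aligned}\|x_{i-1}-x^*\|^2-\|x_i-x^*\|^2&=s_i^2-\|y_i-x_i\|^2+2\lambda_i\langle y_i-x^*,v_i\rangle\\&\ge(1-\sigma^2)s_i^2+2\lambda_ig_i\ge0 .\end{aligned}$$

Summing over $i$ gives (8). ∎

From now on $x^*$ denotes a solution with $\|x_0-x^*\|=d_0$. Lemma 3.1 gives

$$\|x_k-x^*\|\le d_0\quad\forall k,\qquad\qquad \sum_{i=1}^\infty s_i^2\le\frac{d_0^2}{1-\sigma^2}. \tag{9}$$

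We begin with the pointwise result, which is [9, Theorem 4.4].

THEOREM 3.2. *Every run of the HPE method has the following properties.*

(a) *If $\underline\lambda:=\inf_j\lambda_j>0$, then for each $k\ge1$ some $i\le k$ satisfies*

$$\|v_i\|\le d_0\sqrt{\frac{1+\sigma}{1-\sigma}\cdot\frac1{\underline\lambda\sum_{j=1}^k\lambda_j}}\le\frac{d_0}{\underline\lambda\sqrt k}\sqrt{\frac{1+\sigma}{1-\sigma}},$$

$$\varepsilon_i\le\frac{\sigma^2d_0^2}{2(1-\sigma^2)\sum_{j=1}^k\lambda_j}\le\frac{\sigma^2d_0^2}{2(1-\sigma^2)\underline\lambda k}.$$

(b) *For each $k\ge1$ some $i\le k$ satisfies*

$$\|v_i\|\le d_0\sqrt{\frac{1+\sigma}{1-\sigma}\cdot\frac1{\sum_{j=1}^k\lambda_j^2}},\qquad \varepsilon_i\le\frac{\sigma^2d_0^2\lambda_i}{2(1-\sigma^2)\sum_{j=1}^k\lambda_j^2}.$$

(c) *If $\sum_j\lambda_j^2=\infty$, then $\{x_k\}$ and $\{y_k\}$ converge to the same zero of $T$.*

*Proof.* Let $p\in\{1,2\}$, and let $i\le k$ minimize $s_i^2/\lambda_i^p$. By (9),

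$$\frac{s_i^2}{\lambda_i^p}\sum_{j=1}^k\lambda_j^p\le\sum_{j=1}^ks_j^2\le\frac{d_0^2}{1-\sigma^2}. \tag{10}$$

Substituting this bound on $s_i$ into (7) gives (a) for $p=1$ and (b) for $p=2$.

For (c), the conditions $\sum s_i^2<\infty$ and $\sum\lambda_i^2=\infty$ imply that $s_i\to0$ and $\liminf s_i/\lambda_i=0$. As $\{x_i\}$ is bounded, there is a subsequence along which $s_i/\lambda_i\to0$ and $x_i$ tends to some $\hat x$. By (7), $(y_i,v_i,\varepsilon_i)\to(\hat x,0,0)$ along it. Passing to the limit in (2) and using (1), we obtain $0\in T(\hat x)$. By Lemma 3.1, $\|x_k-\hat x\|$ is then nonincreasing, so $x_k\to\hat x$. Finally, $\|y_k-x_k\|\le\sigma s_k\to0$. ∎

We turn to the ergodic result, which is [9, Lemma 4.5 and Theorem 4.7]. For a given $k$, let

$$\Lambda_k:=\sum_{i=1}^k\lambda_i,\qquad \alpha_i:=\frac{\lambda_i}{\Lambda_k}\quad(1\le i\le k), \tag{11}$$

and let $\bar y_k,\bar v_k,\bar\varepsilon_k$ be the quantities (3) formed with these weights. Also put

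$$\tau_k:=\max_{i\le k}\alpha_i,\qquad \theta_k:=1+\frac{\sigma\sqrt{\tau_k}}{\sqrt{1-\sigma^2}}. \tag{12}$$

THEOREM 3.3. *For every run of the HPE method and every $k\ge1$, we have $\bar\varepsilon_k\ge0$, $\bar v_k\in T^{\bar\varepsilon_k}(\bar y_k)$, and*

$$\|\bar v_k\|\le\frac{2d_0}{\Lambda_k},\qquad \bar\varepsilon_k\le\frac{2\theta_kd_0^2}{\Lambda_k}. \tag{13}$$

*Proof.* The first two assertions are in Lemma 2.1. Let $d_k:=\|x_k-x^*\|\le d_0$. By step 2,

$$\Lambda_k\|\bar v_k\|=\|x_0-x_k\|\le d_0+d_k\le2d_0. \tag{14}$$

By (7), (9), the Cauchy–Schwarz inequality, and $\sum_i\alpha_i^2\le\tau_k$,

$$\|\bar y_k-x^*\|\le\sum_{i=1}^k\alpha_i\big(\|x_i-x^*\|+\sigma s_i\big)\le d_0+\sigma\Big(\sum_{i=1}^k\alpha_i^2\Big)^{1/2}\Big(\sum_{i=1}^ks_i^2\Big)^{1/2}\le\theta_kd_0. \tag{15}$$

By (8), $\sum_{i\le k}\lambda_ig_i\le(d_0^2-d_k^2)/2\le d_0(d_0-d_k)$. Hence (4), with $(z,w)=(x^*,0)$, gives

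$$\Lambda_k\bar\varepsilon_k=\sum_{i=1}^k\lambda_ig_i-\langle\bar y_k-x^*,\Lambda_k\bar v_k\rangle\le d_0(d_0-d_k)+\theta_kd_0(d_0+d_k)\le2\theta_kd_0^2, \tag{16}$$

where the last step uses $\theta_k\ge1$ and $d_k\le d_0$. ∎

This completes the proof of the main result of [9].

### 3.1. Accuracy of the ergodic bounds.

The proof of Theorem 3.3 did not use the first sum in (8) to reduce the right-hand side of (16). Doing so gives a second estimate.

PROPOSITION 3.4. *Let $c_k:=\sigma\big(\sum_{i=1}^k\alpha_i^2\big)^{1/2}/\sqrt{1-\sigma^2}$, so that $c_k\le\theta_k-1$. For every run of the HPE method and every $k\ge1$,*

$$\bar\varepsilon_k\le\frac{2d_0^2}{\Lambda_k}\big(1+\min\{c_k,c_k^2\}\big).$$

*If the stepsizes are constant, then $c_k^2=\sigma^2/((1-\sigma^2)k)$.*

*Proof.* Let $u:=\big((1-\sigma^2)\sum_{i\le k}s_i^2\big)^{1/2}\le d_0$. The middle bound in (15) equals $d_0+c_ku$, and (8) gives $\sum_{i\le k}\lambda_ig_i\le d_0(d_0-d_k)-u^2/2$. The identity in (16), together with (14), now yields

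$$\Lambda_k\bar\varepsilon_k\le d_0(d_0-d_k)-\frac{u^2}2+(d_0+c_ku)(d_0+d_k)\le2d_0^2+2d_0c_ku-\frac{u^2}2 .$$

The quantity $2d_0c_ku-u^2/2$ is at most $2c_kd_0^2$ because $u\le d_0$. It is also at most $2c_k^2d_0^2$ because $(u-2c_kd_0)^2\ge0$. For constant stepsizes, $\alpha_i=1/k$. ∎

Next we show that the leading constant in (13) is optimal. Planar rotations are known to be extremal for the proximal point method; see Gu and Yang [6]. We add a constraint that stops the rotation after half a turn.

PROPOSITION 3.5. *For each $\sigma\in[0,1)$, neither inequality in (13) remains valid in general if the factor $2$ is replaced by a smaller constant. This is so even for $n=2$, constant stepsizes, and exact proximal steps.*

*Proof.* Let $J(a,b)=(-b,a)$, $X=\{(a,b):b\ge0\}$, and $T=-J+N_X$. This operator is maximal monotone, being the sum of a continuous monotone map and a normal cone operator [4, Proposition 12.3.6]. Its zeros are the points $(a,0)$ with $a\le0$. Thus, for $x_0=(1,0)$, we have $x^*=0$ and $d_0=1$.

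Fix an integer $m\ge3$, and put $\phi=\pi/m$, $\lambda_i\equiv\tan\phi$, and $\varepsilon_i\equiv0$. For $1\le i\le m$, let

$$x_i=y_i=(\cos\phi)^i(\cos i\phi,\sin i\phi)\in X,\qquad v_i=-Jx_i .$$

The map $I-(\tan\phi)J$ is the rotation by $-\phi$ divided by $\cos\phi$, so $x_i+\lambda_iv_i=x_{i-1}$. The point $x_m=(-r,0)$, where $r=(\cos\phi)^m$, is a zero of $T$. For $i>m$, let $x_i=y_i=x_m$ and $v_i=0$. These sequences satisfy (5) and step 2 for every $\sigma$, and $g_i=0$ for all $i$.

For $k\ge m$, we have $\Lambda_k\bar v_k=x_0-x_m=(1+r,0)$. As $k\to\infty$, we have $\bar y_k\to(-r,0)$ and $\theta_k\to1$. By the identity in (16),

$$\Lambda_k\|\bar v_k\|=1+r,\qquad \Lambda_k\bar\varepsilon_k=-\langle\bar y_k,\Lambda_k\bar v_k\rangle\to r(1+r).$$

Since $r\to1$ as $m\to\infty$, both $1+r$ and $r(1+r)$ can be made arbitrarily close to $2$. ∎

## 4. Korpelevich's extragradient method.

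For completeness, we derive the principal application in [9], namely its Theorem 5.2. The reduction to the HPE method is that of [9, Theorem 5.1].

Let $X\subset\mathbb R^n$ be nonempty, closed, and convex, but possibly unbounded. Let $F:X\to\mathbb R^n$ be monotone and $L$-Lipschitz continuous, with $L>0$. Then $T=F+N_X$ is maximal monotone [4, Proposition 12.3.6], and its zeros are the solutions of the variational inequality defined by $(F,X)$. We assume that a solution exists, and $d_0$ again denotes the distance from $x_0$ to $T^{-1}(0)$.

Given $x_0\in X$, $\sigma\in(0,1)$, and $\lambda=\sigma/L$, Korpelevich's method [7] computes

$$y_k=P_X\big(x_{k-1}-\lambda F(x_{k-1})\big),\qquad x_k=P_X\big(x_{k-1}-\lambda F(y_k)\big).$$

Put

$$v_k=\frac{x_{k-1}-x_k}{\lambda},\qquad q_k=v_k-F(y_k),\qquad \varepsilon_k=\langle q_k,x_k-y_k\rangle,$$

and form $\bar y_k,\bar v_k,\bar\varepsilon_k$ by (3) with $\alpha_i=1/k$.

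COROLLARY 4.1. *Under these assumptions, the following hold for every $k\ge1$.*

(a) *We have $\langle F(y_k)-v_k,y_k-z\rangle\le\varepsilon_k$ for all $z\in X$, and some $i\le k$ satisfies*

$$\|v_i\|\le\frac{Ld_0}\sigma\sqrt{\frac{1+\sigma}{k(1-\sigma)}},\qquad\varepsilon_i\le\frac{\sigma Ld_0^2}{2(1-\sigma^2)k}.$$

(b) *We have $\bar y_k\in X$, $\langle F(z)-\bar v_k,\bar y_k-z\rangle\le\bar\varepsilon_k$ for all $z\in X$, and*

$$\|\bar v_k\|\le\frac{2Ld_0}{k\sigma},\qquad\bar\varepsilon_k\le\frac{2Ld_0^2}{k\sigma}\bigg(1+\frac\sigma{\sqrt{k(1-\sigma^2)}}\bigg).$$

*Proof.* The second projection gives $q_k\in N_X(x_k)$. Hence $\varepsilon_k\ge0$ and $\langle q_k,y_k-z\rangle\ge-\varepsilon_k$ for all $z\in X$, which is the first claim in (a). For $z\in X$ and $q\in N_X(z)$, add to this inequality the inequalities $\langle F(y_k)-F(z),y_k-z\rangle\ge0$ and $\langle-q,y_k-z\rangle\ge0$. The result shows that $v_k\in T^{\varepsilon_k}(y_k)$.

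Next, write

$$\lambda q_k=\big[x_{k-1}-\lambda F(x_{k-1})-y_k\big]+\lambda\big[F(x_{k-1})-F(y_k)\big]-(x_k-y_k).$$

The first bracket lies in $N_X(y_k)$. Taking the inner product with $x_k-y_k$ and setting $t=\|x_k-y_k\|$, we get $\lambda\varepsilon_k\le\sigma s_kt-t^2$. Therefore

$$t^2+2\lambda\varepsilon_k\le2\sigma s_kt-t^2\le\sigma^2s_k^2,$$

which is (6). The iterates thus form a run of the HPE method with $\lambda_k\equiv\sigma/L$, and the bounds follow from Theorems 3.2(a) and 3.3. Finally, $\bar y_k\in X$ by convexity, and the inequality in (b) is the inclusion $\bar v_k\in T^{\bar\varepsilon_k}(\bar y_k)$ tested on the pairs $(z,F(z))$. ∎

## 5. Concluding remarks.

We close with two observations. First, the pointwise and ergodic bounds come from the two sums in the single inequality (8). The sum of the $s_i^2$ gives the pointwise bounds and keeps $\bar y_k$ near $x^*$, while the sum of the $\lambda_ig_i$ controls $\bar\varepsilon_k$. No estimate at a point outside the solution set is required.

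Second, Theorems 3.2 and 3.3 have the same hypotheses and conclusions as their counterparts in [9]. They can therefore be substituted in the analyses given there of Tseng's method and of the Newton proximal extragradient method, which we have not repeated.

## REFERENCES

[1] M. Marques Alves, R. D. C. Monteiro, and B. F. Svaiter, *Regularized HPE-type methods for solving monotone inclusions with improved pointwise iteration-complexity bounds*, arXiv:1509.02255, 2015.

[2] R. S. Burachik, A. N. Iusem, and B. F. Svaiter, *Enlargement of monotone operators with applications to variational inequalities*, Set-Valued Anal., 5 (1997), pp. 159–180.

[3] R. S. Burachik, C. A. Sagastizábal, and B. F. Svaiter, *ε-enlargements of maximal monotone operators: Theory and applications*, in Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods, Appl. Optim. 22, Kluwer, Dordrecht, 1999, pp. 25–43.

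[4] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Vol. II, Springer-Verlag, New York, 2003.

[5] M. L. N. Gonçalves, J. G. Melo, and R. D. C. Monteiro, *Extending the ergodic convergence rate of the proximal ADMM*, arXiv:1611.02903, 2016.

[6] G. Gu and J. Yang, *Optimal nonergodic sublinear convergence rate of proximal point algorithm for maximal monotone inclusion problems*, arXiv:1904.05495, 2019.

[7] G. M. Korpelevich, *An extragradient method for finding saddle points and for other problems*, Èkonom. i Mat. Metody, 12 (1976), pp. 747–756.

[8] H. Lu and J. Yang, *On a unified and simplified proof for the ergodic convergence rates of PPM, PDHG and ADMM*, arXiv:2305.02165, 2023.

[9] R. D. C. Monteiro and B. F. Svaiter, *On the complexity of the hybrid proximal extragradient method for the iterates and the ergodic mean*, SIAM J. Optim., 20 (2010), pp. 2755–2787.

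[10] R. T. Rockafellar, *Monotone operators and the proximal point algorithm*, SIAM J. Control Optim., 14 (1976), pp. 877–898.

[11] M. V. Solodov and B. F. Svaiter, *A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator*, Set-Valued Anal., 7 (1999), pp. 323–345.
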